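\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bQ}{\mathbf{Q}}

\title{A Likelihood Proof of Identifiability under Latent Label Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why should unlabeled data from several domains determine the classes behind them? Roberts et al.\ (2022) proved that they do under \emph{Latent Label Shift} (LLS), given a full-rank matrix of label marginals and an anchor set for each class. Their proof pushes the data through a domain discriminator and reduces to topic modeling. Later proofs study the convex hull of the discriminator's outputs. We give a short proof that needs none of these constructions. Among the probability distributions in the linear span of the domains, the class conditionals are exactly those that uniquely maximize the probability of some event. To see this, it suffices to solve a linear system, evaluate on the anchor sets, and note that an average cannot exceed the largest value averaged. The full theorem follows, for discrete and continuous inputs alike, and without knowledge of the number of classes.
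\end{abstract}

\section{Introduction}

Recovering the components of a mixture from unlabeled data is impossible without some structure. Suppose, however, that we sample insects at several sites, and that the sites differ only in how common each species is. By adding and subtracting the site distributions, we can describe imaginary sites at which one species has become more common or has disappeared. How far can this extrapolation go? And how would we know that we had reached a site with only one species?

Both questions have the same answer. Take a kind of specimen that only one species produces, and look for the imaginary site at which it is most likely. That site contains nothing but the species in question. The principle is that \emph{a class is the single best explanation of some event}.

We use this principle to reprove the main result of \citet{roberts}, their Theorem~2. It states that, under LLS with rank and anchor assumptions, the joint distribution of inputs and domains identifies the label marginals, the pooled classifier, and the classifier for each domain.

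The proof has two steps: (i) a lemma characterizes the classes by maximum likelihood, in terms that refer only to the observed domains; and (ii) the label marginals and classifiers are read off from the classes. Both steps rest on one equation, obtained by evaluating a mixture on an anchor set. The whole argument is in Section~\ref{sec:theory} and cites no outside result.

\section{Related Work}

\textbf{Reduction to Topic Modeling}\quad
\citet{roberts} show that the discriminator $q(d|x)$ sends each anchor set to a point mass. They collect the heavy point masses into a finite vocabulary and invoke a uniqueness theorem for topic models with anchor words \citep{huang}, a line of results that goes back to \citep{donoho}. Their proof uses seven lemmas in addition to that theorem.

\textbf{Geometry of the Discriminator}\quad
Appendix~F of \citep{roberts} outlines a second route, through the smallest polytope containing the discriminator outputs. \citet[Theorems~1--3]{bonnet} and \citet[Theorem~1]{fuente} give proofs of this kind, and these are the simplest written proofs of the result that we know. They factor the discriminator into vertices and barycentric weights, and show that anchors map to vertices. They then identify the vertices as the extreme points of the convex hull of the outputs. Finally, they solve for the scale factors that turn vertices into label marginals.

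\textbf{Linear Combinations of Mixtures}\quad
Our closest predecessors work in the span of the observed mixtures. For nonnegative signals of finite length, \citet{chan} show that the nonnegative affine combinations of the mixtures form the convex hull of the sources. They prove that the sources are its extreme points and find them by linear programming. On general spaces, the property that every distribution in the span of the classes has nonnegative coefficients is the \emph{joint irreducibility} of \citet{blanchard}. \citet{katz} note that anchors imply it, and recover the classes by repeatedly taking residues. \citet{kanamori} search the same span with an independence criterion in place of anchors. We take the set of candidate distributions, and the nonnegativity step in Lemma~\ref{lem:win}, from \citep{chan,blanchard,katz}.
\textbf{Key differences:} we select the classes by comparing probabilities of events. The equation that gives nonnegativity then also singles out each class and gives its weight in each domain. No separate argument about independence, extreme points, or residues is needed. In geometric terms, we use that anchor events expose the vertices of a known simplex, so our contribution is the shorter argument and not a new geometric fact.

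\section{Latent Label Shift Setup}

\textbf{Notation}\quad
We follow the notation of \citep{roberts}. Labels are $y\in[k]=\{1,\dots,k\}$ and domains are $d\in[r]$. Inputs lie in a measurable space $\mathcal X$, such as a finite set or $\mathbb R^p$, and densities are taken with respect to a common measure. An \emph{event} is a measurable subset of $\mathcal X$.

\begin{definition}[Latent label shift]
An LLS model consists of class densities $p(x|y)$, shared by all domains, and a label marginal $p_d(y)$ for each domain. The input density in domain $d$ is
\begin{equation}\label{eq:mix}
p_d(x)=\sum_{y=1}^k p_d(y)\,p(x|y)\qquad\text{for all }x\in\mathcal X .
\end{equation}
\end{definition}

We write $P_d$ for the distribution with density $p_d(x)$, and $C_y$ for the one with density $p(x|y)$. We call $C_1,\dots,C_k$ the \emph{classes}. The $k\times r$ matrix with entries $p_d(y)$ is $\bQ_{Y|D}$.

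\textbf{Pooled distribution}\quad
Drawing a domain with probability $q(d)$, then a label, then an input, gives the joint density $q(x,y,d)=q(d)\,p_d(y)\,p(x|y)$. The learner sees only $q(x,d)=q(d)\,p_d(x)$.

\textbf{Assumptions}\quad
The theorem is stated in \citep{roberts} under four conditions.
\begin{enumerate}[label=A.\arabic*]
\item $r\ge k$.
\item $\bQ_{Y|D}$ has rank $k$.
\item $q(d)=1/r$ for every $d$.
\item For some $\epsilon>0$ and every $y$, the anchor set
\[
A_y=\{x:\ p(x|y)>0\text{ and }p(x|y')=0\text{ for all }y'\ne y\}
\]
satisfies $q(A_y)\ge\epsilon$.
\end{enumerate}
A quantity is \emph{identifiable} if any two models that satisfy these conditions and have the same $q(x,d)$ agree on it, after one common permutation of the labels. Our proof does not use A.1, which follows from A.2. From A.3 it uses only $q(d)>0$, and from A.4 only $q(A_y)>0$.

\section{Theoretical Analysis}\label{sec:theory}

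We first state the theorem, then the one lemma on which it rests, and then deduce the theorem from the lemma.

\begin{theorem}[Theorem~2 of \citep{roberts}]\label{thm:main}
Under A.1--A.4, the distribution $q(x,d)$ identifies: (i) $\bQ_{Y|D}$; (ii) $q(y|x)$ for every $x$ with $q(x)>0$; and (iii) $q(y|x,d)$ for every $x,d$ with $q(x,d)>0$. The number of classes need not be given.
\end{theorem}

Call a probability distribution a \emph{candidate} if it is a real linear combination of $P_1,\dots,P_r$. A candidate \emph{wins} an event if it gives that event strictly more probability than every other candidate does. These notions depend only on $q(x,d)$.

\begin{lemma}\label{lem:win}
Under the assumptions of Theorem~\ref{thm:main}, a candidate wins some event if and only if it is a class.
\end{lemma}

\begin{proof}
By A.2, the linear system \eqref{eq:mix} can be solved for the class densities, so every class is a candidate. By \eqref{eq:mix} again, any candidate can be written as $H=\sum_y c_yC_y$, and comparing total masses gives $\sum_y c_y=1$. By A.4, $C_y$ is the one and only class that gives $A_y$ positive probability, so
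\begin{equation}\label{eq:key}
c_y=\frac{H(A_y)}{C_y(A_y)}\ \ge\ 0 .
\end{equation}
For any event $B$, the number $H(B)$ is therefore an average of the numbers $C_y(B)$, and some class does at least as well on $B$ as $H$. Hence only a class can win. Conversely, if $H\ne C_y$ then $c_y<1$, which by \eqref{eq:key} means $H(A_y)<C_y(A_y)$. Hence $C_y$ wins $A_y$.
\end{proof}

Lemma~\ref{lem:win} describes the hidden classes in terms of observed quantities alone. What remains is to read off the weights and apply Bayes' rule.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Two models with the same $q(x,d)$ have the same winners, and so the same set of classes. Within a model the classes are distinct, by A.4. The two models thus have the same $k$, and after relabeling they have the same $C_y$ for each $y$. Each model now writes $P_d$ as a combination of these $C_y$, and \eqref{eq:key} forces the coefficients: $p_d(y)=P_d(A_y)/C_y(A_y)$, with $A_y$ taken from the first model. This proves (i). With $\bQ_{Y|D}$ known and of rank $k$, the system \eqref{eq:mix} determines $p(x|y)$ at every $x$. So $q(x,y,d)=q(d)\,p_d(y)\,p(x|y)$ is determined, and conditioning gives (ii) and (iii).
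\end{proof}

This completes the proof. If $q(x,d)$ is specified only up to a null set, the same argument gives (i) unchanged, and gives (ii) and (iii) almost everywhere. If $\mathcal X$ is finite, it also proves the discrete result that \citep{roberts} imports from topic modeling, their Theorem~1.

\textbf{An example}\quad
On three inputs, let $P_1=(\frac38,\frac12,\frac18)$ and $P_2=(\frac18,\frac12,\frac38)$. The candidates are $(t,\frac12,\frac12-t)$ for $0\le t\le\frac12$. The first input is won by $C_1=(\frac12,\frac12,0)$ and the third by $C_2=(0,\frac12,\frac12)$. The second has no winner. By \eqref{eq:key}, the weight of $C_1$ is $\frac34$ in the first domain and $\frac14$ in the second.

\textbf{The role of $\epsilon$}\quad
The constant $\epsilon$ is not needed for identification, but it controls how close a near-winner is to a class. Since $C_y(A_y)\ge q(A_y)\ge\epsilon$ and $H-C_y=\sum_{j\ne y}c_j(C_j-C_y)$, equation \eqref{eq:key} gives, for every candidate $H$,
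\[
\sup_B|H(B)-C_y(B)|\ \le\ 1-c_y\ \le\ \frac{C_y(A_y)-H(A_y)}{\epsilon}.
\]

\section{Recovery Framework}

The proof also yields a population-level procedure that uses only the discriminator $[f(x)]_d=q(d|x)$ on $S=\{x:q(x)>0\}$. Nothing in this section is needed for Theorem~\ref{thm:main}.

For $\theta\in\mathbb R^r$, put $w_\theta(x)=r\,\theta^\top f(x)$, and for each label put $u_y(x)=p(x|y)/q(x)$. By A.3 and \eqref{eq:mix}, we have $w_\theta=\sum_y c_yu_y$ with $c=\bQ_{Y|D}\theta$. Call $\theta$ \emph{feasible} if its entries sum to one and $w_\theta\ge0$ on $S$. Evaluating at anchor points shows that $c$ is then a probability vector. By A.2, every probability vector arises from a feasible $\theta$.

\textbf{Maximize}\quad
Given $x\in S$, maximize $w_\theta(x)$ over feasible $\theta$. This is a linear program in $r$ variables, with one inequality for each point of $S$. Because $w_\theta$ ranges over the averages of the $u_y$, the optimal function is unique exactly when a single label $y$ maximizes $p(x|y)$. It is then $u_y$.

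\textbf{Collect}\quad
As $x$ varies, keep the optimal functions that are unique. These are exactly $u_1,\dots,u_k$, since any $x\in A_y$ produces $u_y$.

\textbf{Adjust}\quad
For each $y$, choose a point $a$ at which $u_y$ is the only one of these functions that is nonzero. Then $a\in A_y$, and
\[
p_d(y)=\frac{r\,[f(a)]_d}{u_y(a)},\qquad
q(y|x,d)\propto p_d(y)\,u_y(x),\qquad
q(y|x)\propto u_y(x)\sum_d p_d(y).
\]

\section{Conclusion}

Under LLS, maximum likelihood over the span of the observed domains has the same unique maximizers as maximum likelihood over the hidden classes. Each class is such a maximizer on its own anchor set, and identifiability follows.

\subsection{Future Work and Limitations}

\textbf{Assumptions}\quad
Our proof uses anchor sets of positive probability, as the original theorem does. The results of \citet{katz} hold under the weaker condition of joint irreducibility, which allows all classes to have the same support. We do not treat that case.

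\textbf{Estimation}\quad
All of our statements concern the population distribution. With an estimated discriminator, the constraint $w_\theta\ge0$ would have to be relaxed. We give no finite-sample guarantee and make no claim about empirical performance.

\begin{thebibliography}{9}

\bibitem[Blanchard and Scott(2014)]{blanchard}
G.~Blanchard and C.~Scott.
Decontamination of mutually contaminated models.
In \emph{AISTATS}, 2014.

\bibitem[Bonnet-Guerrini et~al.(2026)]{bonnet}
R.~Bonnet-Guerrini, J.~Ioannou-Nikolaides, T.~Petersen, and V.~Piuri.
Multiclass classification without labels via posterior simplex geometry.
arXiv:2607.24943, 2026.

\bibitem[Chan et~al.(2008)]{chan}
T.-H. Chan, W.-K. Ma, C.-Y. Chi, and Y.~Wang.
A convex analysis framework for blind separation of non-negative sources.
\emph{IEEE Transactions on Signal Processing}, 56(10):5120--5134, 2008.

\bibitem[de~la Fuente and Thaler(2026)]{fuente}
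G.~de~la Fuente and J.~Thaler.
Simplex demixing: Disentangling multiple light-flavor jets at colliders.
arXiv:2607.24921, 2026.

\bibitem[Donoho and Stodden(2003)]{donoho}
D.~Donoho and V.~Stodden.
When does non-negative matrix factorization give a correct decomposition into parts?
In \emph{NeurIPS}, 2003.

\bibitem[Huang et~al.(2016)]{huang}
K.~Huang, X.~Fu, and N.~D. Sidiropoulos.
Anchor-free correlated topic modeling: Identifiability and algorithm.
In \emph{NeurIPS}, 2016.

\bibitem[Kanamori et~al.(2026)]{kanamori}
T.~Kanamori, Y.~Hirose, and S.~Yamamoto.
Identifiability and estimation for unlabeled finite mixtures under marginal independence.
arXiv:2606.07914, 2026.

\bibitem[Katz-Samuels et~al.(2019)]{katz}
J.~Katz-Samuels, G.~Blanchard, and C.~Scott.
Decontamination of mutual contamination models.
\emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1710.01167.

\bibitem[Roberts et~al.(2022)]{roberts}
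M.~Roberts, P.~Mani, S.~Garg, and Z.~C. Lipton.
Unsupervised learning under latent label shift.
In \emph{NeurIPS}, 2022. arXiv:2207.13179.

\end{thebibliography}

\end{document}
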